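# No Classifier Needed: The Joint Model-Policy Bound Is Attainable, and Optimal Among Importance-Weight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-based reinforcement learning (RL), the model and the policy can share one objective: an evidence lower bound on the log return (Eysenbach et al., 2022). This bound charges a model only for errors along its own imagined trajectories. However, it depends on the true dynamics and cannot be estimated in large state spaces, so its guarantee has relied on a Bayes-optimal classifier. We prove that no classifier is needed. Given any finite class $\Theta$ of model-policy pairs and a simulator, our algorithm returns a policy whose expected true return is at least the best return promised by the bound, minus $\epsilon$. It uses $\tilde O(CH^4\log|\Theta|/\epsilon^7)$ queries, where $H$ is the horizon and $C$ is the coverability of the policies. No model, value function or discriminator is assumed to be accurate. We then show that this bound is the best of its kind. Every scale-equivariant function of the law of the importance weights that exceeds it, including the Rényi and multi-sample bounds, takes exponentially many queries to attain, even with a perfect classifier. Finally, we show that coverability and resets to imagined states are both necessary.

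## 1 Introduction

A learned model of a complex environment will be wrong in most places. This need not matter, because a model that is right along the trajectories of one good policy already describes a way to act well. Maximum likelihood training does not single out such a model, which is one form of the *objective mismatch* problem [10, 16]. The Mismatched No More (MnM) objective of Eysenbach et al. [9] does. It is a lower bound on the log return for every model and policy, and it depends only on the trajectories that the pair imagines.

The difficulty is that the bound contains the true transition probabilities. MnM estimates them with a classifier, and its authors name this as their main limitation: the guarantee can fail unless the classifier is Bayes-optimal, and the classifier's penalty discourages exploration. A Bayes-optimal classifier and a model together determine the true dynamics wherever the model puts mass, so the assumption moves the burden of accuracy from one network to another. A better estimator cannot help. Even for one transition that is modeled as uniform on $N$ states, estimating the bound requires uniformity testing, and hence $\Omega(\sqrt N)$ samples [22]. *Can an agent obtain the return that the bound promises when nothing it represents describes the real environment? And is this the right bound to aim for?*

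Our approach is to attain the bound without evaluating it. We keep a distribution over model-policy pairs. If a typical pair earns less than the best bound promises, then its real value function exposes errors in its model, and rollouts can measure this function. Each of exponentially many pairs has its own value function, so we cannot test them one at a time. We show that these functions can be pooled into one shared test, with no loss on average. Bad pairs then lose weight together, while no pair is charged more than its true error.

We prove two main results. The first (Theorem 3.1) is an oracle inequality for the MnM bound, with leading constant one and polynomial sample complexity. To our knowledge, it is the first such guarantee that needs no realizability assumption and no exploratory data. The second (Theorem 5.1) is a matching impossibility result: no tighter bound built from the same importance weights has such a guarantee.

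## 2 Related Work

Joint variational objectives for the model and policy appear in [5, 9, 12]. These papers derive bounds and practical methods, but do not give sample complexity guarantees. We take the objective of [9] as our benchmark.

Several works allow a misspecified model. Ross and Bagnell [23] and Vemula et al. [28] are given an exploration distribution, and need a model that fits all of the training data, including data from the learner's own policies. Dann et al. [6] seek a model that predicts the value of every policy, and their critic-based guarantees include the critic's approximation error. The closest prior result is that of Dong et al. [8], who select a model and policy jointly from offline data and pay only for model error along the comparator. They need data that covers the comparator, and a function class that fits the true value function of the selected policy. We need neither, but use stronger access to the environment (Table 1).

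**Table 1: Guarantees in large state spaces.**

| | [23, 28] | [8] | [20] | MnM [9] | Theorem 3.1 |
|---|---|---|---|---|---|
| model error counted along one policy | ✗ | ✓ | no model | ✓ | ✓ |
| needs no accurate classifier or value class | ✓ | ✗ | ✗ | ✗ | ✓ |
| needs no exploratory distribution | ✗ | ✗ | ✓ | ✓ | ✓ |
| learning guarantee | ✓ | ✓ | ✓ | ✗ | ✓ |
| access | given resets | offline | local resets | online | any reset |

Coverability was introduced by Xie et al. [29]. With resets to visited states, it suffices for learning if $Q^\star$ is realizable [20]. With only a policy class it does not suffice for deterministic proper learners, even with arbitrary resets [15]. Corollary 3.2 shows that a model of one good policy's trajectories, hidden among arbitrary wrong models, removes this barrier. Reverse-KL guarantees have also been studied for imitating a teacher policy [19].

We use several known tools. Value functions witness model error in the simulation lemma [13] and in [26]. Our test uses the variational formula of [21] and is motivated by the compensation identity [27]. Comparing candidates instead of estimating their errors goes back to hypothesis selection [30]. We also use optimism at unfamiliar states [2], importance-weighted exponential weights with sleeping experts [1, 11], and inverse binomial sampling [7]. The lower bounds adapt Simon's collision argument [25] and combination locks with rich observations [15, 17, 24]. The new ingredients are the pooled test (Lemma 4.1), its use for exploration (Lemma 4.2), and a hard instance that matches the bound exactly.

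## 3 Attaining the Joint Lower Bound

**Notation.** States and actions range over countable sets, whose sizes never appear in our upper bounds. An episode starts at $s_0$. At a pair $x=(s,a)$, the environment draws an outcome $y\sim P(\cdot\mid x)$, which is a next state, success $\top$, or failure $\bot$. The last two end the episode. The return $J(\pi)$ is the probability of success, and $p^\pi(\tau)$ is the probability of trajectory $\tau$. We assume that, from any pair and under any candidate policy, an episode has at most $H$ transitions in expectation. A *query* names any pair $x$ and receives a sample from $P(\cdot\mid x)$.

A discounted MDP with dynamics $p$ and rewards $r\in[0,1]$ is the case $P(s'\mid x)=\gamma p(s'\mid x)$ and $P(\top\mid x)=(1-\gamma)r(x)$. Then $H=1/(1-\gamma)$, and $J$ is the discounted return times $1-\gamma$.

**The objective.** A *candidate* $\theta$ consists of a Markov policy $\pi_\theta$ and a model $q_\theta$. The model is any distribution over finite trajectories from $s_0$ to $\top$. Define the importance weight and the bound by

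$$
W_\theta=\frac{p^{\pi_\theta}(\tau)}{q_\theta(\tau)}\quad(\tau\sim q_\theta),\qquad \mathcal L(\theta)=\mathbb E\log W_\theta\le\log J(\pi_\theta). \tag{1}
$$

The inequality is Jensen's. It is an equality when $q_\theta$ is $p^{\pi_\theta}$ conditioned on success.

To recover MnM, let the model draw actions from $\pi_\theta$, jump to $\top$ with probability $1-\gamma$, and otherwise follow learned dynamics $q$. Then

$$
\mathcal L(\theta)=\mathbb E_{q,\pi_\theta}\sum_{t\ge0}\gamma^t\Big[(1-\gamma)\log r(x_t)+\gamma\log\frac{p(s_{t+1}\mid x_t)}{q(s_{t+1}\mid x_t)}\Big].
$$

After normalizing the return, Eq. 2 of [9] differs only in having coefficient $1$ on the last term. That term has nonpositive mean, so (1) is at least as large. The definition also allows the learned discounts and non-Markovian models of [9, Appendix A].

**Coverability.** Let $d^\pi(x)$ be the expected number of real visits to $x$, and write $|\nu|=\sum_x\nu(x)$. Define

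$$
C_\delta=\inf\Big\{\frac{|\nu|}{H}\;:\;\nu\ge0,\ \ \sum_x\big(d^{\pi_\theta}(x)-\nu(x)\big)_+\le\delta H\ \text{ for all }\theta\in\Theta\Big\}.
$$

Thus $C_\delta\le C_0=\frac1H\sum_x\max_\theta d^{\pi_\theta}(x)$, which is the time-averaged form of the coverability coefficient [29]. It depends on the real environment and the policies, but not on the models.

**The guarantee.** We want an algorithm with two properties. Its policy should earn what an exact maximizer of $\mathcal L$ is promised. Its cost should not depend on the number of states or on how wrong the models are.

**Theorem 3.1.** *Let $\Theta$ be **any** finite class with $|\Theta|\ge2$. Let $\epsilon\in(0,\frac12]$ and $C\ge\max\{1,C_{\epsilon/H}\}$. Algorithm 1 returns a candidate policy $\hat\pi$ with*

$$
\mathbb E\,J(\hat\pi)\ \ge\ \max_{\theta\in\Theta}e^{\mathcal L(\theta)}-6\epsilon .
$$

*Its expected number of queries is $O\big(CH^4\epsilon^{-7}\log|\Theta|\,\log^4(H/\epsilon)\big)$.*

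All proofs are in Appendix A.

**One locally accurate model is enough.** The bound can be $-\infty$ for a model that occasionally imagines an impossible transition. The algorithm tolerates such errors, and it also applies to ordinary models that predict failures.

Let each $\theta$ consist of a policy and a kernel $\hat P_\theta$ that satisfies the same horizon bound. Write $\hat J_\theta$ and $\hat d_\theta$ for the policy's return and visit counts under $\hat P_\theta$. Its total error along its own trajectories is

$$
\Delta_\theta=\sum_x\hat d_\theta(x)\,\mathrm{TV}\big(\hat P_\theta(\cdot\mid x),P(\cdot\mid x)\big).
$$

**Corollary 3.2.** *Let $q_\theta$ be the trajectory law under $(\pi_\theta,\hat P_\theta)$ conditioned on success, or arbitrary if $\hat J_\theta=0$. With the parameters and query bound of Theorem 3.1,*

$$
\mathbb E\,J(\hat\pi)\ \ge\ \max_{\theta\in\Theta}\Big\{\hat J_\theta-\big(2+3\log\tfrac1\epsilon\big)\Delta_\theta\Big\}-6\epsilon .
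$$

The model error is not multiplied by $C$. In particular, the algorithm competes with every policy whose model is correct at the pairs that the policy visits.

## 4 Optimizing the Bound without a Classifier

The algorithm keeps positive weights $w$ over the candidates and updates them with a loss $D_w$. We define this loss in Sec. 4.1 and estimate it in Sec. 4.2. We use the constants

$$
\bar H=3H\log\tfrac2\epsilon,\qquad M=\frac{HC}{\epsilon},\qquad R=\frac e{\epsilon^2},\qquad n=\Big\lceil\epsilon^{-2}\log\frac{\bar H}\epsilon\Big\rceil,\qquad \Lambda=1+\log n .
$$

Let $d_\theta(s)$, $d_\theta(x)$ and $d_\theta(x,y)$ be the expected counts of a state, pair and transition under $q_\theta$. Put $q_\theta(y\mid x)=d_\theta(x,y)/d_\theta(x)$ and $q_\theta(a\mid s)=d_\theta(s,a)/d_\theta(s)$. The cost of imagining actions that differ from the policy's is

$$
c_\theta=\sum_s d_\theta(s)\,\mathrm{KL}\big(q_\theta(\cdot\mid s)\,\|\,\pi_\theta(\cdot\mid s)\big).
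$$

None of these quantities requires a query. We discard every candidate with $|d_\theta|>\bar H$ or $c_\theta>\log(1/\epsilon)$. By Lemma A.1, such candidates have $e^{\mathcal L(\theta)}<\epsilon$.

### 4.1 Pooling the Evidence against the Models

**Frontiers.** Let $\bar d=\mathbb E_{\theta\sim w}\,d_\theta$. The *frontier* of $\theta$ is the set of pairs that it imagines far more often than the average candidate:

$$
U_\theta=\{x: d_\theta(x)>M\bar d(x)\}.
$$

By Markov's inequality, each $x$ lies in $U_\theta$ with $w$-probability at most $1/M$. We test a model only outside its frontier. Where $\bar d(x)>0$, put $\rho_\theta(x)=\mathbf 1\{x\notin U_\theta\}\,d_\theta(x)/\bar d(x)\le M$.

**Probes.** A *probe* of $\theta$ starts from a pair or an outcome. With probability $\epsilon$ it gets a *free pass*. Otherwise it follows $\pi_\theta$ in the real environment, and passes if it reaches $\top$ or a pair in $U_\theta$. Let $u_\theta\in[\epsilon,1]$ be the probability of passing. Then $u_\theta(\top)=1$, $u_\theta(\bot)=\epsilon$, and

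$$
u_\theta(s)=\sum_a\pi_\theta(a\mid s)\,u_\theta(s,a),\qquad
u_\theta(x)=\begin{cases}1,&x\in U_\theta,\\ \sum_yP(y\mid x)\,u_\theta(y),&x\notin U_\theta.\end{cases} \tag{2}
$$

The algorithm never represents $u_\theta$. It only runs probes.

**The pooled test.** Fix a pair $x$ at which some $\rho_\theta(x)$ is positive. Let $v(\theta)\propto w(\theta)\rho_\theta(x)$, and abbreviate $q_\theta=q_\theta(\cdot\mid x)$, $P=P(\cdot\mid x)$ and $\bar q=\mathbb E_v\,q_\theta$. The compensation identity says

$$
\mathbb E_v\,\mathrm{KL}(q_\theta\|P)=\mathbb E_v\,\mathrm{KL}(q_\theta\|\bar q)+\mathrm{KL}(\bar q\|P).
$$

The first term on the right needs no data, and the second is shared by all candidates. Our test accordingly has one known factor and one shared factor. For $\theta$ in the support of $v$, and with $0/0=0$, define

$$
\lambda_\theta(y)=\frac{q_\theta(y)}{\bar q(y)},\qquad V_\theta(y)=\frac{u_\theta(y)}{u_\theta(x)},\qquad \bar V=\mathbb E_vV_\theta,\qquad f_\theta=\min\{\lambda_\theta,R\}\,\bar V .
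$$

Note that $\mathbb E_v\lambda_\theta(y)\le1$ and $V_\theta,\bar V\in[\epsilon,1/\epsilon]$. By (2), $\mathbb E_P\bar V=1$. The loss of $\theta$ at $x$ is

$$
\ell_\theta(x)=\mathbb E_{q_\theta}g_\theta+1-\mathbb E_Pf_\theta,\qquad
g_\theta(y)=\begin{cases}\log f_\theta(y),&\lambda_\theta(y)\le R,\\ \log(e/\epsilon),&\lambda_\theta(y)>R.\end{cases}
$$

**Lemma 4.1.** *For every $\theta$ in the support of $v$,*

$$
\ell_\theta(x)\le\mathbb E_{q_\theta}\log f_\theta+1-\mathbb E_Pf_\theta\le\mathrm{KL}(q_\theta\|P).
$$

*Moreover, $\mathbb E_v\,\ell_\theta(x)\ge\mathbb E_v\,\mathbb E_{q_\theta}\log V_\theta$.*

On average, then, the pooled test finds as much error as testing each model against its own real value function. Summing over the pairs with $\rho_\theta(x)>0$ gives

$$
D_w(\theta)=c_\theta+\sum_{x\notin U_\theta}d_\theta(x)\,\ell_\theta(x).
$$

**Lemma 4.2.** *For every $w$,*

$$
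D_w(\theta)\le-\mathcal L(\theta)\ \text{ for all }\theta,\qquad\text{and}\qquad \mathbb E_wD_w(\theta)\ge-\log\big(\mathbb E_wJ(\pi_\theta)+3\epsilon\big).
$$

The quantity $-D_w$ is not a lower bound on the log return of each candidate. It is one only on average over $w$, up to the $3\epsilon$ slack, and this is all that a no-regret algorithm needs.

### 4.2 Updating the Weights

Draw $x\sim\bar d/|\bar d|$. If every $\rho_\theta(x)$ is zero, set $\hat D(\theta)=c_\theta$. Otherwise draw three quantities, which all candidates share.

1. **An imagined outcome.** Draw $y\sim\bar q$.
2. **A real outcome that leads to a pass.** Draw $\theta'\sim v$. Repeatedly query $y^+\sim P$ and run a probe of $\theta'$ from $y^+$, until one passes. Keep the last $y^+$.
3. **An estimate of $\log\bar V(y)$.** Flip the following coin. Draw a fresh $\theta'\sim v$ and probe it from $y$. If the probe fails, the coin is tails. If it passes, probe $\theta'$ from $x$ until a probe passes; the coin is heads exactly when this last pass is free. Flip until the first heads, or at most $n$ times. If $j$ tails were seen, set $G=\log(1/\epsilon)-\sum_{i=1}^j1/i$.

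With the known constant $\kappa_\theta=\mathbb E_{q_\theta}\big[\mathbf 1\{\lambda_\theta\le R\}\log\lambda_\theta+\mathbf 1\{\lambda_\theta>R\}\log(e/\epsilon)\big]$, set

$$
\begin{aligned}
\hat\ell_\theta&=\kappa_\theta+\mathbf 1\{\lambda_\theta(y)\le R\}\,\lambda_\theta(y)\,G+1-\min\{\lambda_\theta(y^+),R\},\\
\hat D(\theta)&=c_\theta+|\bar d|\,\rho_\theta(x)\,\hat\ell_\theta .
\end{aligned} \tag{3}
$$

The last term is zero when $\rho_\theta(x)=0$.

**Lemma 4.3.** *For every $w$:*

1. *$D_w(\theta)\le\mathbb E\hat D(\theta)\le D_w(\theta)+\epsilon$ for all $\theta$.*
2. *For every draw, $\max_\theta|\hat D(\theta)|\le5\bar HMR\Lambda$ and $\mathbb E_w|\hat D(\theta)|\le5\bar H\Lambda$.*
3. *Computing $\hat D$ takes at most $3H/\epsilon^2$ queries in expectation.*

> **Algorithm 1 (Pooled testing).** Set $\sigma=25\bar H^2MR\Lambda^2$, $\eta=\epsilon/\sigma$ and $K=\lceil\sigma\epsilon^{-2}\log|\Theta|\rceil$.
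>
> 1. Let $w_1$ be uniform on the candidates that were not discarded. If there are none, return any candidate policy.
> 2. For $i=1,\dots,K$, compute $\hat D_i$ from (3) with $w=w_i$, and set $w_{i+1}(\theta)\propto w_i(\theta)\,e^{-\eta\hat D_i(\theta)}$.
> 3. Draw $i$ uniformly from $\{1,\dots,K\}$ and $\theta\sim w_i$. Return $\pi_\theta$.

### 4.3 Why the Algorithm Explores

Eysenbach et al. observed that the classifier penalty works against exploration. Here a candidate pays no model penalty on its frontier, so imagining unusual states is not punished. Candidates cannot exploit this on average. Each pair lies in few frontiers, so coverability implies that a typical policy rarely reaches its own frontier. A typical candidate that imagines getting there must therefore have made an error on the way, at a pair where it is tested.

## 5 Limits on Any Algorithm

### 5.1 No Tighter Weight Bound Is Attainable

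The return promised by (1) is the geometric mean of $W_\theta$. Variational inference offers tighter bounds, such as the Rényi bounds $(\mathbb EW^\alpha)^{1/\alpha}$ for $\alpha\in(0,1]$ [18] and the multi-sample bounds $\exp\mathbb E\log\frac1j\sum_{i\le j}W^{(i)}$ [3]. A Bayes-optimal classifier reveals the weights, so it makes these bounds available for each candidate. It does not make them attainable.

**Theorem 5.1.** *Fix $\omega_1,\dots,\omega_m\in(0,1]$ and integers $k,n\ge1$. There are a class with $|\Theta|=2^{kn}$ and a family of two-action environments, with $H=kn+1$ and $C_0\le2$, such that:*

1. *In every environment, some $W_\theta$ is distributed as a uniformly random entry of $(\omega_1,\dots,\omega_m)$.*
2. *For every algorithm that makes at most $N$ queries, some environment has*

$$
\mathbb E\,J(\hat\pi)\le\Big(\frac1m\sum_j\omega_j^{1/k}\Big)^k+\frac{(N+k)^2}{2^n}.
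$$

*This holds even if each query returns the entire distribution $P(\cdot\mid x)$ and $\hat\pi$ may be any history-dependent policy.*

As $k\to\infty$, the first term decreases to the geometric mean, which is exactly the value that Theorem 3.1 guarantees.

Call $\Psi$ a *weight bound* if it depends only on the law of $W$ and satisfies $\Psi(cW)=c\Psi(W)$ for $c>0$. The second condition says that the bound does not depend on the unit of reward. Call $\Psi$ *attainable* if some algorithm guarantees $\mathbb EJ(\hat\pi)\ge\max_\theta\Psi(W_\theta)-\epsilon$ whenever $C_0\le C$, with $\mathrm{poly}(C,H,\log|\Theta|,1/\epsilon)$ expected queries.

**Corollary 5.2.** *The weight bound $\exp\mathbb E\log W$ is attainable. Every attainable weight bound satisfies $\Psi(W)\le\exp\mathbb E\log W$ whenever $W$ is uniform on a finite list of positive numbers. In particular, no Rényi bound with $\alpha>0$ and no multi-sample bound with $j\ge2$ is attainable.*

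### 5.2 Both Assumptions Are Needed

Coverability is necessary for every choice of dynamics and policies.

**Proposition 5.3.** *Fix any discounted dynamics, any finite policy set $\Pi$, and $\delta\in(0,1)$. There is a class with one candidate per policy in $\Pi$ for which the following holds. An algorithm that makes at most $N$ queries, and guarantees $\mathbb EJ(\hat\pi)\ge\max_\theta e^{\mathcal L(\theta)}-\delta/2$ for every reward function, has $N\ge\delta C_\delta/2-1$.*

Algorithm 1 resets to states that only a model has imagined. This is also necessary. Call an algorithm *local* if it queries only $s_0$ and states returned by earlier queries. Online algorithms are local.

**Proposition 5.4.** *For every $H\ge2$, there are a class with $|\Theta|=2^H$ and a family of environments with $C_0\le4$ and $\max_\theta e^{\mathcal L(\theta)}\ge0.99$ for which the following holds. Every local algorithm with at most $N$ queries has $\mathbb EJ(\hat\pi)\le(N+H)2^{-H}+0.01$ in some environment.*

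## 6 Conclusion

With a simulator, the return promised by the joint model-policy bound can be obtained from polynomially many queries and without a classifier. Among weight bounds, no larger promise can be kept. The logarithm that enters the objective through Jensen's inequality thus marks the limit of what these weights can guarantee.

The main limitation is that the result is statistical. Algorithm 1 keeps a weight for every candidate and computes imagined visit counts, and we do not give an efficient implementation. We do not expect its exponents in $H$ and $\epsilon$ to be optimal. Corollary 5.2 does not cover bounds that use more than the law of the trajectory weight. Finally, Proposition 5.4 shows that an online version needs a further assumption, and finding a weak one remains open.

## A Proofs

### A.1 Helper Lemma

**Lemma A.1.** *If $\mathcal L(\theta)>-\infty$, then $|d_\theta|\le3H(\log2-\mathcal L(\theta))$ and*

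$$
c_\theta+\sum_xd_\theta(x)\,\mathrm{KL}\big(q_\theta(\cdot\mid x)\,\|\,P(\cdot\mid x)\big)\le-\mathcal L(\theta).
$$

*Proof.* Let $T$ be the number of transitions in an episode. We follow Khas'minskii's argument [14]. Since $\binom Tj=\sum_{t<T}\binom{T-t-1}{j-1}$, the Markov property and induction on $j$ give $\mathbb E\binom Tj\le H^j$ for real episodes from any starting point. With $\beta=1/(2H)$, the binomial theorem gives $\mathbb E_{p^{\pi_\theta}}(1+\beta)^T\le\sum_j(\beta H)^j=2$. By Jensen's inequality,

$$
|d_\theta|\log(1+\beta)+\mathcal L(\theta)=\mathbb E_{q_\theta}\log\big[W_\theta(1+\beta)^T\big]\le\log2 .
$$

The first claim follows because $\log(1+\beta)\ge1/(3H)$.

By the chain rule, $-\mathcal L(\theta)=\mathrm{KL}(q_\theta\|p^{\pi_\theta})$ is a sum over histories. Each term is the history's probability under $q_\theta$ times the KL divergence of the next action or outcome. Group the histories that end in the same state or the same pair. The real conditional law is constant within each group, so convexity of KL gives the second claim. ∎

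### A.2 Proof of Lemma 4.1

If $\lambda_\theta(y)>R$, then $f_\theta(y)\ge R\epsilon=e/\epsilon$. Hence $g_\theta\le\log f_\theta$, which is the first inequality. The second is trivial if the KL divergence is infinite. Otherwise, $\log z\le z-1$ gives $\mathbb E_{q_\theta}\log(f_\theta P/q_\theta)\le\mathbb E_Pf_\theta-1$, as required.

For the average,

$$
\begin{aligned}
\mathbb E_v\ell_\theta(x)-\mathbb E_v\mathbb E_{q_\theta}\log V_\theta
&\overset{(a)}\ge\mathbb E_v\mathbb E_{q_\theta}\big[g_\theta-\log V_\theta\big]\\
&\overset{(b)}\ge1-\mathbb E_v\mathbb E_{q_\theta}\Big[\frac{V_\theta}{\lambda_\theta\bar V}\Big]\\
&\overset{(c)}\ge1-\sum_y\bar q(y)\frac{\mathbb E_vV_\theta(y)}{\bar V(y)}=0 .
\end{aligned}
$$

Step *(a)* uses $\mathbb E_v\mathbb E_Pf_\theta\le\mathbb E_P[\bar V\,\mathbb E_v\lambda_\theta]\le1$. Step *(b)* has two cases. Where $\lambda_\theta\le R$, apply $\log z\ge1-1/z$ with $z=\lambda_\theta\bar V/V_\theta$. Where $\lambda_\theta>R$, the bound $V_\theta\le1/\epsilon$ gives $g_\theta-\log V_\theta\ge1$. Step *(c)* uses $q_\theta/\lambda_\theta=\bar q$ on the support of $q_\theta$, and then extends the sum to all $y$. ∎

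### A.3 Proof of Lemma 4.2

The first claim follows from Lemmas 4.1 and A.1, because the KL terms omitted on the frontier are nonnegative. For the second,

$$
\begin{aligned}
\mathbb E_wD_w(\theta)
&\overset{(a)}\ge\mathbb E_w\Big[c_\theta+\sum_{x\notin U_\theta}\sum_yd_\theta(x,y)\log\frac{u_\theta(y)}{u_\theta(x)}\Big]\\
&\overset{(b)}\ge\mathbb E_w\Big[\sum_{s,a}d_\theta(s,a)\log\frac{u_\theta(s,a)}{u_\theta(s)}+\sum_{x,y}d_\theta(x,y)\log\frac{u_\theta(y)}{u_\theta(x)}\Big]\\
&\overset{(c)}=\mathbb E_w\big[-\log u_\theta(s_0)\big]\\
&\overset{(d)}\ge-\log\mathbb E_wu_\theta(s_0).
\end{aligned}
$$

Step *(a)* applies Lemma 4.1 at each $x$, where $v(\theta)\propto w(\theta)d_\theta(x)\mathbf 1\{x\notin U_\theta\}$.

In step *(b)*, the added frontier terms are nonpositive because $u_\theta(x)=1$ there. The first sum is at most $c_\theta$, because Jensen's inequality and (2) give

$$
\sum_aq_\theta(a\mid s)\log\frac{\pi_\theta(a\mid s)\,u_\theta(s,a)}{q_\theta(a\mid s)\,u_\theta(s)}\le0 .
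$$

In step *(c)*, the two sums are the expectation of a sum that telescopes along an imagined trajectory, from $\log u_\theta(s_0)$ to $\log u_\theta(\top)=0$. The terms are bounded and $|d_\theta|<\infty$, so the sums converge absolutely. Step *(d)* is Jensen's inequality.

It remains to bound $\mathbb E_wu_\theta(s_0)$. A union bound gives $u_\theta(s_0)\le\epsilon+J(\pi_\theta)+d^{\pi_\theta}(U_\theta)$. For any $\nu$ that is feasible in the definition of $C_{\epsilon/H}$,

$$
\mathbb E_w\,d^{\pi_\theta}(U_\theta)\le\epsilon+\sum_x\nu(x)\Pr_{\theta\sim w}(x\in U_\theta)\le\epsilon+\frac{|\nu|}M .
$$

Taking the infimum over $\nu$ bounds this by $\epsilon+HC/M=2\epsilon$. ∎

### A.4 Proof of Lemma 4.3

*Mean.* Condition on $x$. Given $\theta'$, the outcome $y^+$ has law $PV_{\theta'}$ by (2). So $y^+$ has law $P\bar V$, and $\mathbb E\min\{\lambda_\theta(y^+),R\}=\mathbb E_Pf_\theta$.

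Given $\theta'$, the first pass from $x$ is free with probability $\epsilon/u_{\theta'}(x)$. Hence, given $y$, the coin is heads with probability $b=\epsilon\bar V(y)\in[\epsilon^2,1]$. For $i\le n$, at least $i$ tails are seen with probability $(1-b)^i$. Since $-\log b=\sum_{i\ge1}(1-b)^i/i$,

$$
\mathbb E[G\mid y]=\log\bar V(y)+\sum_{i>n}\frac{(1-b)^i}{i}.
$$

The remainder is nonnegative and at most $e^{-nb}/(nb)\le\epsilon/\bar H$. Averaging over $y\sim\bar q$ gives $\ell_\theta(x)\le\mathbb E\hat\ell_\theta\le\ell_\theta(x)+\epsilon/\bar H$. Averaging over $x$ and using $|d_\theta|\le\bar H$ proves part 1.

*Size.* We have $\log R\le\Lambda$ and $|G|\le\Lambda$. Also $-1/e\le\kappa_\theta\le\log R$, because $z\log z\ge-1/e$. Therefore

$$
|\hat\ell_\theta|\le\Lambda\big(2+\min\{\lambda_\theta(y),R\}+\min\{\lambda_\theta(y^+),R\}\big).
$$

The right side is at most $4\Lambda R$, and its $v$-average is at most $4\Lambda$. Part 2 follows from $c_\theta\le\Lambda$, $|\bar d|\le\bar H$, $\rho_\theta\le M$ and $\mathbb E_w\rho_\theta\le1$.

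*Cost.* We use Wald's identity throughout. Drawing $y^+$ takes at most $1/\epsilon$ attempts in expectation, each with at most $H$ expected queries. Given $y$, one coin uses $1+\bar V(y)$ probes in expectation, and the expected number of coins is at most $1/b$. The coins therefore cost at most $H(1+\bar V(y))/(\epsilon\bar V(y))\le2H/\epsilon^2$ queries. ∎

### A.5 Proof of Theorem 3.1

We prove a slightly more general statement, which Corollary 3.2 also uses:

$$
\text{if a retained }\theta^\star\text{ and a number }D\ge0\text{ satisfy }D_w(\theta^\star)\le D\text{ for all }w,\text{ then }\ \mathbb EJ(\hat\pi)\ge e^{-D}-6\epsilon. \tag{4}
$$

By Lemma 4.3, $\eta|\hat D_i|\le1$ and $\mathbb E_{w_i}\hat D_i^2\le\sigma$. We apply the usual analysis of exponential weights [4]. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$
-\log|\Theta|-\eta\sum_i\hat D_i(\theta^\star)\le\sum_i\log\mathbb E_{w_i}e^{-\eta\hat D_i}\le-\eta\sum_i\mathbb E_{w_i}\hat D_i+K\eta^2\sigma .
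$$

With our choices of $\eta$ and $K$, this gives $\frac1K\sum_i\mathbb E_{w_i}\hat D_i\le\frac1K\sum_i\hat D_i(\theta^\star)+2\epsilon$. Therefore

$$
\begin{aligned}
-\log\big(\mathbb EJ(\hat\pi)+3\epsilon\big)
&\overset{(a)}\le\frac1K\sum_i\mathbb E\Big[-\log\big(\mathbb E_{w_i}J(\pi_\theta)+3\epsilon\big)\Big]\\
&\overset{(b)}\le\frac1K\sum_i\mathbb E\big[\mathbb E_{w_i}\hat D_i\big]\overset{(c)}\le D+3\epsilon .
\end{aligned}
$$

Step *(a)* is Jensen's inequality. Step *(b)* uses Lemma 4.2 and the lower bound in Lemma 4.3(1), conditionally on $w_i$. Step *(c)* uses the regret bound and the upper bound in Lemma 4.3(1). Since $e^{-D-3\epsilon}\ge e^{-D}-3\epsilon$, statement (4) follows.

Now let $\theta^\star$ maximize $\mathcal L$. If $e^{\mathcal L(\theta^\star)}<\epsilon$, the return guarantee is trivial. Otherwise $\theta^\star$ is retained by Lemma A.1, and Lemma 4.2 lets us take $D=-\mathcal L(\theta^\star)$. The expected number of queries is at most $3HK/\epsilon^2$, which has the stated order. ∎

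### A.6 Proof of Corollary 3.2

Fix $\theta$. We may assume $\hat J_\theta\ge\epsilon$, and we drop the subscript from $\hat P,\hat J,\hat d$ and $\Delta$. If the environment were $\hat P$, the bound of this candidate would be $\log\hat J$. Lemma A.1, applied to $\hat P$, shows that $\theta$ is retained and that

$$
c_\theta+\sum_xd_\theta(x)\,\mathrm{KL}\big(q_\theta(\cdot\mid x)\,\|\,\hat P(\cdot\mid x)\big)\le-\log\hat J. \tag{5}
$$

Let $\hat V$ be the success probability of $\pi_\theta$ under $\hat P$, from a pair or an outcome. Conditioning on success gives

$$
d_\theta(x,y)=\frac{\hat d(x)\hat P(y\mid x)\hat V(y)}{\hat J},\qquad q_\theta(y\mid x)=\hat P(y\mid x)\frac{\hat V(y)}{\hat V(x)} .
$$

Fix $w$ and a pair $x$ with $\rho_\theta(x)>0$. The test satisfies $f_\theta\le B:=e/\epsilon^3$. Put $A=1+\log B=2+3\log(1/\epsilon)$. At an outcome with $q_\theta(y)>0$, let $\beta=\min\{1,P/\hat P\}$. Since $P\ge\beta\hat P$,

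$$
\begin{aligned}
q_\theta\log f_\theta-Pf_\theta&\le(1-\beta)\,q_\theta\log B+\beta\big(q_\theta\log f_\theta-\hat Pf_\theta\big)\\
&\le(1-\beta)\,q_\theta\log B+\beta\big(q_\theta\log(q_\theta/\hat P)-q_\theta\big).
\end{aligned}
$$

The second line maximizes the bracket over $f_\theta$. Summing over $y$ and using Lemma 4.1 gives

$$
\ell_\theta(x)\le\mathrm{KL}(q_\theta\|\hat P)+\sum_y(1-\beta(y))\,q_\theta(y)\Big(A+\log\frac{\hat V(x)}{\hat V(y)}\Big).
$$

After multiplication by $d_\theta(x)$, the last sum is at most

$$
\frac{\hat d(x)}{\hat J}\sum_y\big(\hat P(y)-P(y)\big)_+\hat V(y)\Big(A+\log\frac1{\hat V(y)}\Big)\le\frac{A\,\hat d(x)}{\hat J}\,\mathrm{TV}(\hat P,P).
$$

Here we used $t(A-\log t)\le A$ for $t\in[0,1]$, which holds because $A\ge1$. Together with (5), this gives $D_w(\theta)\le D:=-\log\hat J+A\Delta/\hat J$ for every $w$. Finally, $e^{-D}\ge\hat J-A\Delta$, so (4) completes the proof. ∎

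### A.7 Proofs of Theorem 5.1 and Corollary 5.2

*Environments.* Index the list $\omega$ by $\mathbb Z_m$. The first transition draws $(z,\zeta,\xi)$ uniformly from $\{0,1\}^n\times\{0,1\}^n\times\mathbb Z_m$. The state consists of this triple and the time. The coordinates $\zeta$ and $\xi$ never change.

There follow $k$ stages of $n$ steps. At step $j$ of a stage, the action is added modulo 2 to bit $j$ of $z$. On the last step of stage $i$, after $z$ is updated, the episode survives with probability $\omega_{\xi+\phi_i(z,\zeta)}^{1/k}$ and otherwise fails. Surviving stage $k$ is success. An environment is specified by a function $\phi$ with values in $\mathbb Z_m$ and by shifts $b_1^\star,\dots,b_k^\star\in\{0,1\}^n$, through

$$
\phi_i(z,\zeta)=\phi(z\oplus b_i^\star,\zeta).
$$

*Candidates.* Let $z_0$ be the initial value of $z$. For each $b=(b_1,\dots,b_k)$, the policy $\pi_b$ is the fixed action sequence that starts with action $0$ and ends stage $i$ at $z_0\oplus b_i$. Its model is the same process with failures removed.

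Candidate $b^\star$ has weight $\omega_{\xi+\phi(z_0,\zeta)}$. Since $\xi$ is uniform, this proves part 1. Under every $\pi_b$, each state after $s_0$ is visited with probability at most $1/(m4^n)$. There are $m4^n$ states per time step and two actions, so $C_0\le2$.

*Hardness.* Draw $\phi$ and $b^\star$ uniformly at random. Each query can be answered from at most one value $\phi_i(z,\zeta)$, so we let the algorithm ask for these values directly.

After it stops, simulate $\hat\pi$ in the process without failures. This uses no queries, and it yields fresh $\zeta,\xi$ and stage endpoints $z_1,\dots,z_k$. Make $k$ further queries to compute

$$
X=\prod_{i=1}^k\omega^{1/k}_{\xi+\phi_i(z_i,\zeta)}\in[0,1].
$$

This is the probability of surviving along the simulated path, so $\mathbb EX=\mathbb EJ(\hat\pi)$.

Compare this with a null experiment, in which $\phi_1,\dots,\phi_k$ and $b^\star$ are independent and uniform. Sample function values when they are first requested. The two experiments can then be coupled to agree until two queries $(i,z,\zeta')$ and $(j,z',\zeta')$ with $i\ne j$ satisfy $z\oplus z'=b_i^\star\oplus b_j^\star$. In the null experiment, the queries are independent of $b^\star$. So this event has probability at most $\binom{N+k}2 2^{-n}$.

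In the null experiment, the fresh label $\zeta$ appears among the first $N$ queries with probability at most $N2^{-n}$. If it does not appear, the last $k$ values are independent and uniform. Hence

$$
\mathbb EJ(\hat\pi)\le\Big(\frac1m\sum_j\omega_j^{1/k}\Big)^k+\Big(N+\binom{N+k}2\Big)2^{-n}.
$$

The coefficient of $2^{-n}$ is at most $(N+k)^2$. Some environment does no better than this average, which proves part 2. ∎

*Proof of Corollary 5.2.* The first claim is Theorem 3.1. For the second, suppose that an attainable $\Psi$ exceeds the geometric mean on some list. Rescale the list into $(0,1]$. Let $g$ be its geometric mean, and write $\Psi=g+4\epsilon$ with $\epsilon>0$. Fix $k$ so that the first term in Theorem 5.1 is at most $g+\epsilon$.

Run the algorithm with accuracy $\epsilon$, and stop it after $1/\epsilon$ times its expected query bound. By Markov's inequality, it now makes $N=\mathrm{poly}(n)$ queries and has expected return at least $g+2\epsilon$ in every environment. For large $n$, this contradicts Theorem 5.1.

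Finally, the Rényi and multi-sample bounds strictly exceed the geometric mean on every nonconstant list, by strict concavity of the logarithm. ∎

### A.8 Proof of Proposition 5.3

In a discounted MDP, $d^\pi$ does not depend on the reward. Also $|d^\pi|=H$ and $J(\pi)=\frac1H\sum_xd^\pi(x)r(x)$.

Start with $\nu_0=0$. While some $\pi_j\in\Pi$ has $\sum_x(d^{\pi_j}(x)-\nu_{j-1}(x))_+>\delta H$, set $\nu_j=\max\{\nu_{j-1},d^{\pi_j}\}$. No policy is chosen twice, so this stops after some $k\ge1$ steps. The final $\nu_k$ is feasible for $C_\delta$, so $C_\delta\le|\nu_k|/H\le k$. Each step adds mass more than $\delta H$, so $|\nu_k|>k\delta H$.

Partition the pairs into $X_1,\dots,X_k$ so that $\nu_k=d^{\pi_j}$ on $X_j$. Environment $j$ has reward $\mathbf 1_{X_j}$. The model for $\pi_j$ is its trajectory law in environment $j$ conditioned on success, provided that success is possible. All other models are arbitrary. In environment $j$, the benchmark is at least $d^{\pi_j}(X_j)/H$. Its average over $j$ therefore exceeds $\delta$.

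Now run the algorithm with zero reward. Its queries meet at most $N$ of the sets $X_j$. The returns of its output in the $k$ environments sum to one. Its run in environment $j$ can be coupled to agree with this run unless it queries $X_j$. So its average return is at most $(N+1)/k$. The guarantee forces $(N+1)/k\ge\delta/2$, and $k\ge C_\delta$ gives the claim. ∎

### A.9 Proof of Proposition 5.4

*Environments.* There are $H$ layers and two actions. Layer 1 is $\{s_0\}$. Every other layer has $m^2$ states, of which $m$ are *marked*. The states in each layer are named by an unknown permutation, and there is an unknown password $b^\star\in\{0,1\}^H$.

A pair in layer $h$ is *good* if its state is unmarked and its action is $b^\star_h$. A good pair leads to a uniform state of the next layer, or to $\top$ if $h=H$. Any other pair behaves like a good pair with probability $1/m$. Otherwise it leads to a uniform marked state of the next layer, or to $\bot$ if $h=H$. Every state distribution in a layer is a mixture of two fixed distributions, so $C_0\le4$.

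*Candidates.* Candidate $b\in\{0,1\}^H$ plays the sequence $b$. It imagines independent uniform states, followed by $\top$. The model of $b^\star$ is exact at unmarked states. At marked states, which it imagines with probability $1/m$ per layer, its KL divergence is at most $\log m$. Thus $\mathcal L(b^\star)\ge-H(\log m)/m$.

*Hardness.* Draw the password and the permutations uniformly. Append one episode of $\hat\pi$ to the algorithm, for at most $N'=N+H$ local queries in total. Call a query *exceptional* if its $1/m$ branch occurs, if a draw from a whole layer is marked, or if it returns a state seen before. The probability that some query is exceptional is at most $N'(N'+2)/m$.

Until an exception occurs, every returned state has a unique path from $s_0$. It is unmarked exactly when the actions on that path agree with the password. Its name is uniform among the unused names, whether or not it is marked.

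We can therefore couple the run, up to the first exception, with an ideal run. In the ideal run, queries before the last layer return fresh random names, and a last-layer query returns $\top$ exactly when its path spells the password. Before the first $\top$, the ideal run agrees with one that always answers $\bot$, and that run is independent of the password. So a $\top$ appears with probability at most $N'2^{-H}$. Hence

$$
\mathbb EJ(\hat\pi)\le N'2^{-H}+\frac{N'(N'+2)}m .
$$

The claim is trivial for $N\ge2^H$. Choose $m$, depending only on $H$, so that the last term is at most $0.01$ for all $N<2^H$ and so that $e^{-H(\log m)/m}\ge0.99$. Some environment does no better than the average. ∎
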